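# Fastest Distributed Consensus Problem on Arbitrary Trees and Block Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact solutions of the Fastest Distributed Consensus problem are known for special networks, most of which are built from repeated branches. We solve the problem on every tree and, more generally, on every connected graph whose blocks are complete. The edge weights are symmetric, no sign constraint is imposed on the weight matrix, and the nodes may carry arbitrary positive masses. The optimal convergence factor is determined by one scalar equation at a central node or block. Optimal weights follow from an explicit recursion, and on trees they are unique. Whether a prescribed factor is attainable can be decided with linearly many operations on real numbers. For stars with arbitrary branch lengths, we determine exactly when the known formula for fused stars gives the optimum and find its replacement in all other cases.

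**Keywords:** Fastest distributed consensus, Weight optimization, Trees, Block graphs, Second largest eigenvalue modulus, Semidefinite programming

## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a linear combination of its own value and those of its neighbors. The error decays at a rate given by the Second Largest Eigenvalue Modulus (*SLEM*) of the weight matrix. The Fastest Distributed Consensus (FDC) problem asks for the weights that minimize it. Xiao and Boyd [1] formulated this problem as a semidefinite program.

Analytical solutions exist for the path [2] and for families that can be reduced by symmetry [3], such as symmetric and complete cored stars [4] and perfect and complete $n$-ary trees [5]. Jafarizadeh [6] solved the Two Fused Star (TFS) network, in which paths of two lengths, called tails, meet at one node and each length occurs at least twice. Jafarizadeh and Jamalipour [7] extended this to any number of lengths, and their derivation also needs every length to be repeated. For tails with $m_1,\dots,m_k$ nodes, both results can be rearranged to say that the optimal *SLEM* is $\cos\theta$, where $\theta$ is the smallest positive root of

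$$\sum_{i=1}^k\tan(m_i\theta)=2\cot(\theta/2).\tag{1}$$

Optimal weights on five special types of branch are given in [8]. The related Markov chain problem is studied on clique lifts and symmetric trees in [9]. We know of no earlier solution of the FDC problem on general trees.

This paper removes both the star shape and the symmetry. Theorem 1 solves the FDC problem on all block graphs, a class that contains all trees, and it allows weighted averages. The results of [6, 7] on stars become one case of Corollary 2. In the other case (1) does not give the optimum, and it can underestimate the optimal spectral gap by a factor tending to four.

Several ideas in the proof have precedents. Fiedler [10] maximized the algebraic connectivity of a tree of fixed total weight by means of a center lying at a node or inside an edge. Dual solutions are interpreted as graph embeddings in [11] for the bottom of the Laplacian spectrum and in [12] for the top, whereas the FDC problem involves both ends at once. Certifying an optimal scaling by two extreme eigenvectors with matching moduli goes back to Forsythe and Straus [13]. We also use Prüfer phases and Picone's inequality from Sturm–Liouville theory.

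Section II fixes the notation and gives a duality bound. Section III states and proves the main theorem. Section IV treats special networks and examples, and Section V concludes.

## II. PRELIMINARIES

*A. Distributed Consensus*

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ nodes. Node $v$ has a mass $\mu_v>0$. Put $M=\operatorname{diag}(\mu_v)$ and $\|\xi\|^2=\sum_v\mu_v|\xi_v|^2$. Real edge weights $w_{uv}=w_{vu}$ of either sign define a Laplacian $L$, with quadratic form

$$Q(\xi)=\sum_{\{u,v\}\in\mathcal E}w_{uv}|\xi_u-\xi_v|^2 .$$

The weight matrix is $W=I-M^{-1}L$. It is self-adjoint for the inner product weighted by $\mu$, and it fixes the constant vectors. Its *SLEM* is its spectral radius on the subspace $\sum_v\mu_v\xi_v=0$. If the *SLEM* is below one, iterating $W$ computes the $\mu$-weighted average.

The FDC problem is to minimize the *SLEM* over all edge weights. We denote the optimal value by $s^*$. Unit masses give the problem of [1, 6].

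For positive numbers $a_v$ indexed by a set $S$ of nodes, let

$$\operatorname{Var}_a(\xi)=\min_t\sum_{v\in S}a_v|\xi_v-t|^2=\frac{\sum_{\{u,v\}\subseteq S}a_ua_v|\xi_u-\xi_v|^2}{\sum_{v\in S}a_v}.\tag{2}$$

By the Rayleigh principle, the *SLEM* is at most $s$ if and only if

$$(1-s)\operatorname{Var}_\mu(\xi)\le Q(\xi)\le(1+s)\operatorname{Var}_\mu(\xi)\tag{3}$$

for all real $\xi$. These inequalities then hold for complex $\xi$ as well.

*B. Block Graphs*

A *block* of $\mathcal G$ is a bridge or a maximal 2-connected subgraph, and we identify it with its set of nodes. Each edge lies in exactly one block. Joining every node to the blocks that contain it produces a tree, the *incidence tree*, which has at most $2N-1$ vertices.

A *block graph* is a connected graph all of whose blocks are complete. In a tree, the blocks are the edges. If $\mathcal G$ itself is complete, the choice $Q=\operatorname{Var}_\mu$ gives $s^*=0$, so we leave this case aside.

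*C. A Bound from Semidefinite Programming*

We need weak duality only in the following form.

*Lemma 1.* Let $0<s<1$. Suppose that nonzero vectors $X\in\mathbf C^{\mathcal V}$ and $Y\in\mathbf R^{\mathcal V}$ satisfy

$$|X_u-X_v|=|Y_u-Y_v|\quad\text{for all }\{u,v\}\in\mathcal E,\tag{4-a}$$

$$\sum_v\mu_vX_v=0,\tag{4-b}$$

$$(1-s)\|X\|^2=(1+s)\|Y\|^2.\tag{4-c}$$

Then $s^*\ge s$, and any weights with *SLEM* equal to $s$ satisfy $LY=(1+s)MY$.

*Proof.* For weights with *SLEM* equal to $\sigma$, relations (3), (4-a) and (4-b) give

$$(1-\sigma)\|X\|^2\le Q(X)=Q(Y)\le(1+\sigma)\|Y\|^2.$$

By (4-c), $\sigma\ge s$. If $\sigma=s$, equality holds throughout. Then $Y$ lies in the kernel of the positive semidefinite matrix $(1+s)M-L$. ∎

## III. BLOCK GRAPH NETWORKS

Throughout this section $\mathcal G$ is a block graph that is not complete, $\theta\in(0,\pi/2)$, and $s=\cos\theta$.

*A. Phases and Centers*

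Let $\tan_+\alpha=\tan\alpha$ for $0\le\alpha<\pi/2$ and $\tan_+\alpha=+\infty$ for $\alpha\ge\pi/2$. Let $\arctan(+\infty)=\pi/2$. For each block $B$ and node $v\in B$, define a *load* $T$ and *phases* $\beta,\alpha$ by

$$T(B\to v)=\sum_{u\in B\setminus\{v\}}\mu_u\tan_+\alpha(u\to B),\tag{5-a}$$

$$\beta(v\to B)=\arctan\Big(\frac1{\mu_v}\sum_{B'\ni v,\;B'\ne B}T(B'\to v)\Big),\tag{5-b}$$

$$\alpha(v\to B)=\beta(v\to B)+\theta.\tag{5-c}$$

This is a recursion along the incidence tree. It starts at the nodes lying in only one block, where $\beta=0$.

By induction, all these quantities are continuous nondecreasing functions of $\theta$, with $T\in(0,+\infty]$ and $\alpha\in(0,\pi)$, and they tend to zero as $\theta\to0$. Since $\alpha\ge\theta$, every load tends to $+\infty$ as $\theta\to\pi/2$.

*Definition 1.* A node $c$ is *$\theta$-admissible* if

$$\sum_{B\ni c}T(B\to c)\le2\mu_c\cot(\theta/2).\tag{6}$$

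It is a *$\theta$-center* if equality holds and no term of the sum exceeds $\mu_c\cot(\theta/2)$.

*Definition 2.* Number the nodes of a block $C$ so that the phases $\alpha_i=\alpha(i\to C)$ satisfy $\alpha_1\ge\alpha_2\ge\cdots$. The block is *$\theta$-admissible* if $\alpha_1<(\pi+\theta)/2$ and

$$\alpha_1\le\frac\pi2\qquad\text{or}\qquad\Big(\alpha_2<\frac\pi2<\alpha_1\ \text{ and }\ \sum_{i\in C}\mu_i\tan\alpha_i\le0\Big).\tag{7}$$

It is a *$\theta$-center* if, in addition,

$$\alpha_1=\alpha_2=\frac\pi2\qquad\text{or}\qquad\Big(\alpha_2<\frac\pi2<\alpha_1\ \text{ and }\ \sum_{i\in C}\mu_i\tan\alpha_i=0\Big).\tag{8}$$

These two conditions describe the quadratic form

$$q_C(j)=\sum_{i\in C}\frac{\cot\alpha_i}{\mu_i}\,j_i^2\qquad\text{on the hyperplane }\sum_{i\in C}j_i=0 .$$

*Lemma 2.* The form $q_C$ is positive semidefinite if and only if (7) holds. It is positive semidefinite and singular if and only if (8) holds.

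*Proof.* If $\alpha_1\le\pi/2$, all coefficients are nonnegative. The form is then singular on the hyperplane exactly when at least two of them vanish.

If $\alpha_1>\pi/2$ and $\alpha_2\ge\pi/2$, the form is negative at $(1,-1,0,\dots,0)$.

In the remaining case put $T=\sum_{i\ge2}\mu_i\tan\alpha_i$. By the Cauchy–Schwarz inequality, the minimum of $q_C$ for fixed $j_1$ is

$$j_1^2\Big(\frac1T-\frac1{\mu_1|\tan\alpha_1|}\Big).$$

Moreover, $q_C(j)>0$ when $j_1=0$ and $j\neq0$. Both claims follow. ∎

*B. The Optimal Weights*

Root the incidence tree at a $\theta$-admissible node $c$ or block $C$. The restriction $v\ne c$ below is void when the root is a block, and $B\ne C$ is void when the root is a node.

Each node $v\neq c$ has a parent block $B(v)$, and we write $\alpha_v,\beta_v$ for its phases toward that block. Each block $B\ne C$ has a parent node $p=p(B)$, and we write $T_B=T(B\to p)$. The other nodes of $B$ are called *children* of $p$. For a root node set

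$$\beta_c=(\pi-\theta)/2,\qquad\alpha_c=(\pi+\theta)/2.$$

For every node let $\gamma_v=\beta_v+\theta/2$.

Admissibility makes the loads next to the root finite. By (5), finiteness passes down the tree. Hence every $T_B$ is finite, every child has $\alpha_v<\pi/2$, and $0<\gamma_v<\pi/2$ for all $v\ne c$.

Each node gives a positive *share* to each block containing it. The shares of the parent block and of a block $B$ with $p(B)=p$ are

$$b_{v,B(v)}=\mu_v\cos(\theta/2)\frac{\sin\alpha_v}{\sin\gamma_v},\qquad b_{p,B}=T_B\cos(\theta/2)\frac{\cos\beta_p}{\sin\gamma_p}.\tag{9}$$

An edge $\{u,v\}$ of a block $B$ receives the weight

$$w_{uv}=\frac{b_{u,B}\,b_{v,B}}{\sum_{z\in B}b_{z,B}}.\tag{10}$$

*Theorem 1.* Let $\mathcal G$ be a block graph that is not complete, with arbitrary positive masses.

1. There is exactly one $\theta^*\in(0,\pi/2)$ for which $\mathcal G$ has a $\theta^*$-center, and $s^*=\cos\theta^*$.
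2. The weights (10) obtained from a $\theta^*$-center are optimal. If $\mathcal G$ is a tree, they are the only optimal weights.
3. For $\theta\in(0,\pi/2)$, we have $s^*\le\cos\theta$ if and only if some node or block is $\theta$-admissible. The weights (10) obtained from it then have *SLEM* at most $\cos\theta$. Given the blocks, this test takes $O(N)$ arithmetic operations, comparisons and evaluations of elementary functions.

In particular, bisection finds $\theta^*$ to accuracy $\varepsilon$ with $O(N\log(1/\varepsilon))$ such operations. The next three subsections prove the theorem.

*C. Existence of a Center*

The left side of (6) rises continuously from $0$ to $+\infty$ as $\theta$ grows, while the right side strictly decreases. So each node $v$ is admissible exactly on an interval $(0,\theta_v]$, where $\theta_v<\pi/2$, and equality holds in (6) at $\theta_v$.

Choose $c$ with $\theta_c$ as large as possible. If $c$ is a $\theta_c$-center, we are done. Otherwise, at $\theta=\theta_c$ some block $C\ni c$ has $T(C\to c)>\mu_c\cot(\theta/2)$. We show that $C$ becomes a center at a larger angle.

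First consider $\theta=\theta_c$, and write $\alpha,\beta$ for the phases of $c$ toward $C$. Equality in (6) reads

$$T(C\to c)/\mu_c+\tan\beta=2\cot(\theta/2).\tag{11}$$

Hence $\beta<(\pi-\theta)/2$ and $\alpha<(\pi+\theta)/2$. Since $T(C\to c)$ is finite, every other node $u\in C$ has $\alpha(u\to C)<\pi/2$.

If $\alpha\le\pi/2$, Lemma 2 shows that $q_C$ is positive definite. If $\alpha>\pi/2$, then $\beta$ and $\pi-\alpha$ are distinct points of $[0,\pi/2)$ with mean $(\pi-\theta)/2$. Strict convexity of the tangent gives

$$\tan\beta-\tan\alpha>2\cot(\theta/2).$$

With (11) this yields $T(C\to c)+\mu_c\tan\alpha<0$, so $q_C$ is again positive definite.

Thus at $\theta_c$ the block $C$ is admissible and $q_C$ is positive definite. This property is open in $\theta$. It fails near $\pi/2$, because $C$ contains a cut node $u$, for which $\alpha(u\to C)\to\pi$. Let $\theta_0\in(\theta_c,\pi/2)$ be the first angle after $\theta_c$ at which it fails. By continuity, at $\theta_0$ the form $q_C$ is positive semidefinite and $\alpha(u\to C)\le(\pi+\theta_0)/2$ for all $u\in C$.

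Suppose that $\alpha(u\to C)=(\pi+\theta_0)/2$ for some $u$. Lemma 2 then gives

$$T(C\to u)\le-\mu_u\tan\alpha(u\to C)=\mu_u\cot(\theta_0/2).$$

The other loads at $u$ sum to $\mu_u\tan\beta(u\to C)=\mu_u\cot(\theta_0/2)$. So $u$ is $\theta_0$-admissible, contrary to the choice of $c$.

Therefore $C$ is $\theta_0$-admissible. By the choice of $\theta_0$, the form $q_C$ must be singular, so $C$ is a $\theta_0$-center.

*D. Convergence Factor of the Weights*

Fix a $\theta$-admissible root. Choose a real *amplitude* $A_c$, or real amplitudes $A_u$ for $u\in C$. Extend them down the tree by

$$h_p=A_p\cos\beta_p,\qquad A_v=h_p/\cos\alpha_v\quad\text{for each child }v\text{ of }p.$$

Define

$$x_v=A_v\cos\gamma_v\cos\frac\theta2,\qquad r_v=A_v\sin\gamma_v\sin\frac\theta2,\qquad f_v=\frac12\mu_vA_v\sin\theta\sin\alpha_v,\tag{12}$$

where $f_v$ is used only for $v\ne c$. For $B\neq C$, let $f_B$ be the sum of $f_v$ over $v\in B\setminus\{p(B)\}$. Let $F_p$ be the sum of $f_v$ over all children $v$ of $p$. Appendix A verifies that

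$$x_v+r_v=h_v,\qquad x_v-r_v=A_v\cos\alpha_v\quad(=h_p\text{ if }v\text{ is a child of }p),\tag{13-a}$$

$$f_B=\tfrac12h_{p(B)}T_B\sin\theta,\tag{13-b}$$

$$b_{v,B(v)}\,r_v=f_v,\qquad b_{p(B),B}\,r_{p(B)}=f_B,\tag{13-c}$$

$$f_v-F_v=(1-s)\mu_vx_v,\qquad f_v+F_v=(1+s)\mu_vr_v\qquad(v\ne c).\tag{13-d}$$

At a root node, $x_c=0$ and $r_c=h_c$.

We now prove that the weights (10) satisfy (3). Take all initial amplitudes equal to one. Then all $h_v$ and $r_v$ are positive, and so are $x_v$ and $f_v$ for $v\neq c$. By (2) and (10),

$$Q=\sum_BQ_B,\qquad Q_B(\xi)=\min_t\sum_{v\in B}b_{v,B}(\xi_v-t)^2 .$$

*Upper inequality.* By (13-c) and (13-d), the shares of a node $v\ne c$ sum to $(1+s)\mu_v$. The shares of $c$ sum to $\frac12\sin\theta\sum_{B\ni c}T_B$, which is at most $(1+s)\mu_c$ by (6). Taking $t$ to be the $\mu$-weighted mean of $\xi$ in every block gives $Q(\xi)\le(1+s)\operatorname{Var}_\mu(\xi)$.

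*Lower inequality.* Adding a constant to $\xi$ does not affect (3). For a root node we may therefore assume $\xi_c=0$, and we read $\xi_c^2/x_c$ as zero. For a root block we may assume that the numbers $j_u=f_u\xi_u/x_u$, $u\in C$, sum to zero.

For $a,a'>0$ and real $y,y'$, Picone's inequality states that

$$(y-y')^2\ge(a-a')\Big(\frac{y^2}{a}-\frac{y'^2}{a'}\Big).$$

Indeed, the two sides differ by $(a'y-ay')^2/(aa')$.

Let $B\ne C$ have parent $p$, and let $v\in B\setminus\{p\}$. By (13-a), $x_v-h_p=r_v$ and $h_p-x_p=r_p$. Using (13-c), we obtain for every $t$

$$b_{v,B}(\xi_v-t)^2\ge f_v\Big(\frac{\xi_v^2}{x_v}-\frac{t^2}{h_p}\Big),\qquad b_{p,B}(t-\xi_p)^2\ge f_B\Big(\frac{t^2}{h_p}-\frac{\xi_p^2}{x_p}\Big).$$

For $p=c$ the second relation holds with equality, since $\xi_c=0$ and $h_c=r_c$. When we add these relations over the block, the terms in $t$ cancel, so

$$Q_B(\xi)\ge\sum_{v\in B\setminus\{p\}}\frac{f_v\xi_v^2}{x_v}-\frac{f_B\xi_p^2}{x_p}.\tag{14}$$

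For a root block, use $b_{u,C}(\xi_u-t)^2\ge2j_u(\xi_u-t)-j_u^2/b_{u,C}$. Since $\sum_uj_u=0$ and $1/b_{u,C}=r_u/f_u$, summation gives

$$Q_C(\xi)\ge\sum_{u\in C}\frac{(2x_u-r_u)j_u^2}{f_u}=\sum_{u\in C}\frac{f_u\xi_u^2}{x_u}+\frac{2\,q_C(j)}{\sin\theta}\ge\sum_{u\in C}\frac{f_u\xi_u^2}{x_u}.\tag{15}$$

Here the equality uses (12) and (13-a), and the last step uses Lemma 2.

Add (14) over all blocks $B\neq C$, together with (15) if the root is a block. By (13-d),

$$Q(\xi)\ge\sum_{v\ne c}\frac{f_v-F_v}{x_v}\,\xi_v^2=(1-s)\|\xi\|^2\ge(1-s)\operatorname{Var}_\mu(\xi).$$

Hence the weights (10) have *SLEM* at most $\cos\theta$.

*E. Optimality of the Weights*

Now let the root be a $\theta$-center. We construct the vectors of Lemma 1. In both cases below we take

$$Y_v=(-1)^{d(v)}r_v,$$

where $d(v)$ is the distance in $\mathcal G$ from $v$ to $c$ or to $C$.

*The center is a node.* Take $A_c=1$. By (13-b) and Definition 1, none of the positive numbers $f_B$, $B\ni c$, exceeds half of their sum. They are therefore the side lengths of a closed, possibly degenerate, plane polygon. In other words, there are complex numbers $\omega_B$ of modulus one with $\sum_{B\ni c}\omega_Bf_B=0$.

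Put $X_c=0$, and put $X_v=\omega_Bx_v$ for all nodes $v$ below the block $B\ni c$ in the incidence tree. Equality in (6), together with (13-b), gives

$$F_c=(1+s)\mu_cr_c.\tag{16}$$

*The center is a block.* By Lemma 2 there is $j\ne0$ with $\sum_uj_u=0$ and $q_C(j)=0$. This vector minimizes $q_C$ on the hyperplane. Hence $j_u\cot\alpha_u/\mu_u$ has the same value $g$ for all $u\in C$. Take $A_u=j_u/(\mu_u\sin\alpha_u)$ for $u\in C$, and put $X=x$. Then

$$x_u-r_u=g\quad(u\in C),\qquad\sum_{u\in C}f_u=0.\tag{17}$$

In both cases $X$ and $Y$ are nonzero. We check the three conditions in (4).

For (4-a), there are two kinds of edge. If $v$ is a child of $p$, then (13-a) gives $x_v-x_p=r_v+r_p$, and $d(v)=d(p)+1$. If $u$ and $v$ have the same parent block, then (13-a) or (17) gives $x_u-x_v=r_u-r_v$, and $d(u)=d(v)$. The factors $\omega_B$ do not change the lengths of edges, because $x_c=0$. This proves (4-a).

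For (4-b), sum the first identity of (13-d) over a node $v\ne c$ and all its descendants. The left sides telescope to $f_v$. Thus $(1-s)\sum_v\mu_vX_v$ equals $\sum_{B\ni c}\omega_Bf_B$ or $\sum_{u\in C}f_u$, and both are zero.

For (4-c), relations (13-a) and (13-d) give, for $v\ne c$,

$$(1-s)\mu_vx_v^2-(1+s)\mu_vr_v^2=f_v(x_v-r_v)-F_vh_v .$$

The terms $f_v(x_v-r_v)$ of the children of a node $p$ add up to $F_ph_p$, so the sum over $v\neq c$ telescopes. For a block center the result is $g\sum_{u\in C}f_u=0$. For a node center it is $F_ch_c=(1+s)\mu_cr_c^2$ by (16), which is the term of $(1+s)\|Y\|^2$ belonging to $c$. This proves (4-c).

*Proof of Theorem 1.* Subsection C provides a center. For any $\theta$-center, subsection D gives $s^*\le\cos\theta$ and Lemma 1 gives $s^*\ge\cos\theta$. This proves part 1 and the optimality in part 2.

Let $\mathcal G$ be a tree. By Lemma 1, any optimal weights satisfy $LY=(1+s^*)MY$. Delete an edge $\{u,v\}$ and sum this equation over the component $S$ containing $u$:

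$$w_{uv}(Y_u-Y_v)=(1+s^*)\sum_{z\in S}\mu_zY_z .$$

For a node center, all $r_v$ are positive. For a central edge, the two entries of $j$ are nonzero and opposite, so $r$ is positive on one side of that edge and negative on the other. In both cases $Y_u\ne Y_v$ on every edge. Hence every weight is determined, which completes part 2.

In part 3, sufficiency and the bound on the *SLEM* were proved in subsection D. Conversely, let $\theta\le\theta^*$. Lowering the angle does not increase any load or any $\beta+\theta/2$, and it increases $\cot(\theta/2)$ and every $\cot\alpha$. By (6) and Lemma 2, a $\theta^*$-center is therefore $\theta$-admissible.

Finally, all quantities in (5) are computed by one sweep toward an arbitrary vertex of the incidence tree and one sweep back. At each vertex, the sums that omit one term are obtained from prefix and suffix sums, at a cost proportional to the degree. Checking Definitions 1 and 2 has the same cost. The total is $O(N)$. ∎

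## IV. SPECIAL NETWORKS AND EXAMPLES

*A. Trees*

*Corollary 1.* Let $\mathcal G$ be a tree with at least three nodes, rooted at a $\theta^*$-center. The optimal weight between a node $p$ and its child $v$ is

$$w_{pv}=\frac{\mu_v\tan\alpha_v}{\tan\alpha_v+\tan\beta_p}.\tag{18}$$

If the center is an edge $\{u,v\}$, its optimal weight is $\mu_u\mu_v/(\mu_u+\mu_v)$.

*Proof.* With $\tau=\tan(\theta^*/2)$, formula (9) can be written as

$$\frac1{b_{v,B(v)}}=\frac{1-\tau\cot\alpha_v}{\mu_v},\qquad\frac1{b_{p,B}}=\frac{\tan\beta_p+\tau}{T_B}.$$

By (10), the reciprocal of an edge weight is the sum of the reciprocals of its two shares. For $B=\{p,v\}$ we have $T_B=\mu_v\tan\alpha_v$, which gives (18). On a central edge the terms in $\tau$ cancel because $q_C(1,-1)=0$. ∎

For unit masses, $\tan\beta_p$ is the sum of $\tan\alpha_v$ over the children of $p$, halved when $p=c$. So a node $p\ne c$ whose $k$ child subtrees are identical gives each of them the weight $1/(k+1)$. This agrees with the path and palm branches of [8].

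*B. Stars with Arbitrary Tails*

*Corollary 2.* Let $k\ge2$ tails with $m_1\ge\dots\ge m_k\ge1$ nodes be attached to a hub, and let all masses be one. Consider the condition

$$\tan(m_1\bar\theta)\le\sum_{i\ge2}\tan(m_i\bar\theta),\qquad\bar\theta=\frac{\pi}{2m_1+1}.\tag{19}$$

(a) If (19) holds, then $\theta^*$ is the smallest positive root of (1). The edge from the hub to tail $i$ has weight

$$\frac{\tan(m_i\theta^*)}{\tan(m_i\theta^*)+\cot(\theta^*/2)}.$$

(b) If (19) fails, then $\theta^*$ is strictly larger than that root. It is the unique solution in $(0,\pi/(2m_2))$ of

$$(m_1+1)\theta+\arctan\sum_{i\ge2}\tan(m_i\theta)=\pi.\tag{20}$$

For $i\ge2$, the edge from the hub to tail $i$ has weight

$$\frac{\tan(m_i\theta^*)}{\tan(m_i\theta^*)+\sum_{l\ge2}\tan(m_l\theta^*)}.$$

In both cases all remaining edges have weight $1/2$.

*Proof.* Tail $i$ sends the load $\tan_+(m_i\theta)$ to the hub, and $\tan(m_1\bar\theta)=\cot(\bar\theta/2)$. If (19) holds, the smallest positive root $\theta$ of (1) is at most $\bar\theta$. No load then exceeds $\cot(\theta/2)$, so the hub is a center.

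Suppose that (19) fails, so that $m_1>m_2$. The left side of (20) is increasing. It is below $\pi$ at $\bar\theta$ and above $\pi$ near $\pi/(2m_2)$. Let $\theta>\bar\theta$ be the solution, and let $\beta$ be the arctangent in (20). Then $\beta+\theta/2<\pi/2$.

Label the hub $0$ and the nodes of the longest tail $1,\dots,m_1$. Let $i\ge0$ be the largest integer with $\beta+(i+\frac12)\theta<\pi/2$. By (20), $i<m_1$. The phases toward the edge $e=\{i,i+1\}$ are

$$\alpha(i\to e)=\beta+(i+1)\theta,\qquad\alpha(i+1\to e)=(m_1-i)\theta .$$

They sum to $\pi$, and the first lies in $[(\pi-\theta)/2,(\pi+\theta)/2)$. If it exceeds $(\pi-\theta)/2$, then $e$ is a center. Otherwise node $i+1$ receives two loads equal to $\cot(\theta/2)$ and is a center. Hence $\theta=\theta^*$.

The angles $\beta$ and $m_1\theta^*$ are distinct and have mean $(\pi-\theta^*)/2$. Therefore $\tan\beta+\tan_+(m_1\theta^*)>2\cot(\theta^*/2)$, and (1) has a positive root below $\theta^*$.

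In both cases the weights follow from Corollary 1. ∎

Condition (19) holds whenever $m_1=m_2$, so case (a) contains the results of [6, 7] on stars with repeated tails. The corollary also settles the TFS networks in which one of the two stars has a single tail, which were excluded in [6].

Table 1 lists three stars in case (b), with $u=\tan^2\theta^*$. The last has no nontrivial automorphism.

| Tails | $u$ is the smallest positive root of | Optimal *SLEM* | Value given by (1) |
|---|---|---|---|
| (2,1,1) | $7u-5$ | 0.764 | 0.785 |
| (3,1,1) | $u^2-8u+3$ | 0.847 | 0.888 |
| (3,2,1) | $u^3-13u^2+27u-7$ | 0.876 | 0.891 |

Table 1. Stars for which condition (19) fails.

For the tails $(m,1,1)$ with $m\to\infty$, equation (20) gives $m\theta^*\to\pi$, while the smallest positive root of (1) satisfies $m\theta\to\pi/2$. The optimal gap $1-s^*$ is thus asymptotically four times the gap given by (1).

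*C. Networks with Cycles*

Consider a triangle with unit masses. If a leaf is attached to one of its nodes, the phases toward the triangle are $2\theta,\theta,\theta$. The triangle is a center when $\tan2\theta+2\tan\theta=0$, which gives $s^*=1/\sqrt3$. If leaves are attached to two of its nodes, the phases are $2\theta,2\theta,\theta$. The first case of (8) then gives $s^*=1/\sqrt2$.

Theorem 1 also solves some networks that are not block graphs. Part (b) below uses the clique lift of [9].

*Corollary 3.* Let $\mathcal G$ be as in Theorem 1, rooted at a $\theta^*$-center.

(a) Deleting any set of edges, each of which joins two children of the same node, leaves $s^*$ unchanged.

(b) Suppose that the masses are integers. Replace each node $v$ by a clique of $\mu_v$ nodes of unit mass, and join the cliques of adjacent nodes completely. The resulting network has optimal *SLEM* equal to $\cos\theta^*$.

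*Proof.* (a) Deleting all such edges gives a block graph with the same phases toward the root and, for a root node, the same total load. The root remains $\theta^*$-admissible, so this graph attains $\cos\theta^*$. Since deleting edges cannot decrease the optimal value, every intermediate graph has the same optimum.

(b) Restricting (3) to vectors that are constant on each clique shows that the new optimum is at least $s^*$. Conversely, let $W$ be optimal for $\mathcal G$. Assign the entry $W_{uv}/\mu_v$ to every pair of nodes from the cliques of $u$ and $v$, including the case $u=v$. The resulting matrix is symmetric. It acts as $W$ on the vectors that are constant on each clique, and it vanishes on their orthogonal complement. ∎

## V. CONCLUSION

On every tree, and on every block graph, the FDC problem reduces to a scalar recursion and one equation at a center. The same recursion produces optimal weights and a dual certificate, without any use of automorphisms. The known formula for fused stars is the case in which the center is the hub.

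The edge weights (10) are positive, but the diagonal of $W$ may have negative entries. The theorem therefore does not in general solve the fastest mixing Markov chain problem. That problem on arbitrary trees, and the FDC problem for general blocks, are not settled here.

## APPENDIX A

### VERIFICATION OF THE IDENTITIES (13)

Since $\beta_v=\gamma_v-\theta/2$ and $\alpha_v=\gamma_v+\theta/2$, the addition formula for the cosine gives (13-a).

For a child $v$ of $p$ we have $f_v=\frac12h_p\mu_v\tan\alpha_v\sin\theta$. Summing over a block gives (13-b).

Multiplying (9) by $r_v$ and $r_p$ gives

$$b_{v,B(v)}r_v=\tfrac12\mu_vA_v\sin\theta\sin\alpha_v,\qquad b_{p,B}r_p=\tfrac12T_BA_p\cos\beta_p\sin\theta,$$

which is (13-c).

For $v\ne c$, the loads of the blocks with parent $v$ sum to $\mu_v\tan\beta_v$. Hence (13-b) gives $F_v=\frac12\mu_vA_v\sin\theta\sin\beta_v$. It follows that

$$f_v-F_v=\mu_vA_v\sin\theta\cos\gamma_v\sin\frac\theta2=2\sin^2\frac\theta2\;\mu_vx_v,$$

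$$f_v+F_v=\mu_vA_v\sin\theta\sin\gamma_v\cos\frac\theta2=2\cos^2\frac\theta2\;\mu_vr_v,$$

which is (13-d). None of these steps depends on the signs of the amplitudes.
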